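# The Number of Regimes in Comprehensive Smith, Frobenius and Jordan Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A comprehensive normal form of a parametric matrix is a list of regimes covering all values of the parameters. Each regime consists of a constructible condition, a normal form of one fixed shape, and transformation matrices valid under that condition. We determine how long this list must be, for any fixed number $s$ of parameters over an infinite field.

Let a matrix have at most $n$ rows and columns, degree at most $d$ in $x$, and degree at most $e$ in the parameters, and put $\nu=n^2de$. We show that it has a comprehensive Smith form with $O((\nu/\log^2\nu)^s)$ regimes. With $d=1$, the same bound holds for the Frobenius form with similarity transforms. For the Jordan form, in characteristic zero or greater than $n$, the bound is $O((\nu/\log\nu)^s)$. When $\log(de)\le n^{1/3}$, all three bounds are attained up to factors depending only on $s$. The results concern the number of regimes, not the size of their formulas or the time to compute them.

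## 1 Introduction

A matrix that contains symbols does not have a single normal form. For special values of the symbols, eigenvalues collide, Jordan blocks break up, and invariant factors change degree. A complete answer is therefore a list of cases, or *regimes*. Whatever algorithm produces it, someone has to store and read the list, so its least possible length is a basic measure of the problem.

Corless, Giesbrecht, Rafiee Sevyeri and Saunders (2025) made comprehensive triangular Smith forms the basis of a method for parametric linear systems and eigenproblems. Suppose the matrix has dimensions at most $n$, degree at most $d$ in a distinguished variable $x$, and degree at most $e$ in $s$ further parameters. Put
$$\nu=n^2de .$$
They prove that $\tilde O(\nu)$ regimes suffice for $s=1$ and $\tilde O(\nu^2)$ for $s=2$. They leave open what happens with more parameters and whether their bounds are sharp. They also ask for a comprehensive Frobenius form that includes similarity transforms. They do not treat the Jordan form directly.

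We settle these questions as far as the number of normal form regimes is concerned. Fix $s\ge1$ and an infinite ground field. For the Frobenius and Jordan forms of a matrix $\mathbf M$ we consider $x\mathbf I-\mathbf M$, so that $d=1$. The worst-case numbers of regimes are as follows.

| Normal form, with transformation matrices | Number of regimes |
|---|---|
| Smith, triangular Smith, Frobenius | $\Theta\big((\nu/\log^2\nu)^s\big)$ |
| Jordan (characteristic $0$ or $>n$) | $\Theta\big((\nu/\log\nu)^s\big)$ |

The upper bounds hold for all $n\ge2$ and $d,e\ge1$. The lower bounds hold when $\log(de)\le n^{1/3}$. Some restriction of this kind is needed, since for fixed $n$ and $d$ there are only finitely many shapes.

The logarithms arise as follows. We build a function of degree $O(\nu)$ whose order of vanishing at a point bounds the distance between the shape of the normal form there and the generic shape. Vanishing to order less than $c$ allows only $\exp(O(\sqrt c))$ Smith shapes, or $\exp(O(c))$ Jordan shapes. Hence a family with very many shapes must vanish to order about $\log^2\nu$, or $\log \nu$, for most of them. The main difficulty is to gain this factor in each of the $s$ dimensions, although the subvarieties that occur can be very singular.

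Section 2 reviews earlier work and Section 3 gives the definitions. Section 4 proves a general counting theorem, and Section 5 reduces the counting of regimes to the counting of shapes. The upper bounds are proved in Section 6. Section 7 constructs matrices that attain them.

## 2 Previous Work on Parametric Normal Forms

Sit (1992) solved parametric linear systems by regimes built from minors. Díaz-Toca, González-Vega and Lombardi (2005) gave uniform solution formulas based on Mulmuley's method for the rank. A matrix has at most $n+1$ possible ranks, whereas the number of possible Frobenius shapes is the number of partitions of $n$. Normal forms thus pose a different counting problem.

Arnold (1971) studied how matrices of the different Jordan structures occur in families, and Demmel and Edelman (1995) computed dimensions of sets with a given canonical structure. Corless, Moreno Maza and Thornton (2017) compute parametric Jordan forms from Frobenius forms using regular chains. Grigoriev and Vorobjov (2000) count a related object, the vectors of root multiplicities in a parametric family.

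For fixed $s$, polynomial bounds with unspecified exponents are to be expected from Heintz's (1983) bound on zero patterns. Our contribution is the exact order of growth. The closest results we know are the upper bounds for $s\le2$ of Corless et al. (2025, Theorems 6.1 and 6.2). We follow their plan of treating the generic point of a variety first and then descending to an exceptional hypersurface. We know of no earlier matching lower bounds.

Lemma 4.3 below is a version, for singular varieties, of the principle of Waldschmidt (1977) and Skoda (1977) that points of high multiplicity on a hypersurface lie on a hypersurface of much lower degree. Its proof combines three known tools from positive characteristic: the pigeonhole argument of Hochster and Huneke (2002), Fedder's (1983) construction of $p^{-1}$-linear maps on a quotient ring, and the fact that such maps preserve the conductor (see Brion and Kumar 2005, Section 1.2). We give the proof in full.

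## 3 Definitions and Notation

Let $\mathsf F$ be an infinite field with algebraic closure $\mathsf K$, and let $Y=(y_1,\dots,y_s)$. For finite $Z,N\subseteq\mathsf K[Y]$, we write $V(Z)\subseteq\mathsf K^s$ for the set where all of $Z$ vanishes and $D(N)$ for the set where none of $N$ does. We write $f(a)$ or $\mathbf A(a)$ for the substitution $Y=a$, with $x$ left free.

Throughout, $n\ge2$, $d,e\ge1$ and $\nu=n^2de$. The matrix $\mathbf A$ is over $\mathsf F[Y,x]$, with at most $n$ rows and columns, degree at most $d$ in $x$, and total degree at most $e$ in $Y$. The matrix $\mathbf M\in\mathsf F[Y]^{n\times n}$ has total degree at most $e$. When discussing $\mathbf M$ we take $\mathbf A=x\mathbf I-\mathbf M$ and $d=1$. Logarithms are natural unless marked otherwise, and implied constants depend only on $s$.

Consider a matrix of rank $r$ over $\mathsf L[x]$, for a field $\mathsf L$. Let $G_k$ be the monic gcd of its $k\times k$ minors, with $G_0=G_{-1}=1$. Its invariant factors are $G_k/G_{k-1}$ for $1\le k\le r$. The quotients of consecutive invariant factors are the polynomials
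$$t_w=\frac{G_{r-w+1}\,G_{r-w-1}}{G_{r-w}^2}\quad(1\le w\le r),\qquad\text{and}\qquad G_r=\prod_{w=1}^r t_w^{\,w}. \tag{3.1}$$

For $\xi\in\overline{\mathsf L}$, the positive multiplicities of $\xi$ in the invariant factors form a partition $\alpha=(\alpha_1\ge\alpha_2\ge\cdots)$, the *partition at $\xi$*. Let $\mu_w(\alpha)=\alpha_w-\alpha_{w+1}$, the number of columns of height $w$ in its diagram. This is the multiplicity of $\xi$ in $t_w$, and $|\alpha|=\sum_w w\mu_w(\alpha)$. We call $w$ a *corner* of $\alpha$ if $\mu_w(\alpha)>0$. There are at most $\sqrt{2|\alpha|}$ corners.

**Definition 3.1.** The **Smith type** of a polynomial matrix is its rank together with the degrees of its invariant factors. Equivalently, it is $r$ together with the vector $(\deg t_w)_w$. The **Jordan type** of a square matrix $\mathbf M$ over a field is the multiset of the partitions of $x\mathbf I-\mathbf M$ at the distinct eigenvalues.

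Let $\mathbf C_f$ denote the companion matrix of a monic polynomial $f$. Let $\mathbf J_b(f)$ be the block matrix with $b$ diagonal blocks $\mathbf C_f$ and identity blocks on the superdiagonal. If $f$ has no repeated roots, then $\mathbf J_b(f)$ has one Jordan block of size $b$ for each root of $f$. This lets us display a Jordan form without extracting roots.

**Definition 3.2.** A **regime** consists of finite sets $N,Z\subseteq\mathsf F[Y]$ and data of one of the kinds below. The coefficients of the data are rational functions of $Y$ defined on $V(Z)\cap D(N)$, and the stated conditions must hold at every point $a$ of that set.

- **Smith:** matrices $\mathbf U,\mathbf S,\mathbf V$, with each diagonal entry of $\mathbf S$ zero or monic in $x$. The matrices $\mathbf U(a),\mathbf V(a)$ are unimodular, and $\mathbf U(a)\mathbf A(a)\mathbf V(a)=\mathbf S(a)$ is in Smith form.
- **Triangular Smith:** the same, except that $\mathbf V$ is a constant matrix over $\mathsf F$ and $\mathbf S(a)$ is in triangular Smith form. That is, it is a Hermite form in which each diagonal entry divides all entries of the trailing submatrix that it heads.
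- **Frobenius:** a matrix $\mathbf T$ and polynomials $f_i$ monic in $x$, such that $\mathbf T(a)^{-1}\mathbf M(a)\mathbf T(a)=\bigoplus_i\mathbf C_{f_i(a)}$ is in Frobenius form.
- **Jordan:** a matrix $\mathbf T$ and polynomials $f_\alpha$ monic in $x$, indexed by partitions. The product $\prod_\alpha f_\alpha(a)$ has no repeated roots, and $\mathbf T(a)^{-1}\mathbf M(a)\mathbf T(a)=\bigoplus_\alpha\bigoplus_i\mathbf J_{\alpha_i}(f_\alpha(a))$.

A **comprehensive form** is a finite list of regimes of one kind whose sets cover $\mathsf K^s$.

An initial constraint on the parameters can be adjoined to every regime, so we omit it.

**Example 3.3.** Let $\mathbf M=\begin{bmatrix}y_1&y_2\\0&y_1\end{bmatrix}$. On $D(y_2)$ we have $(t_1,t_2)=((x-y_1)^2,1)$ and the Jordan type is $\{(2)\}$. On $V(y_2)$ we have $(t_1,t_2)=(1,x-y_1)$ and the Jordan type is $\{(1,1)\}$.

**Remark 3.4.** Because the formulas themselves are required to be monic, the type is constant on each regime. All triangular Smith regimes constructed by Corless et al. (2025) have this property, and our lower bounds depend on it. Without it, interpolation could merge different types into one formula and hide the case distinction in coefficients that happen to vanish.

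## 4 Orders of vanishing and degree bounds

In this section $\mathsf K$ has characteristic $p>0$. Characteristic zero will follow by a transfer argument.

Let $X\subseteq\mathsf K^s$ be an irreducible closed set, with coordinate ring $B$ and function field $\mathsf L$. Let $\tilde B$ be the integral closure of $B$ in $\mathsf L$. The *conductor* $\{u\in B:u\tilde B\subseteq B\}$ is a nonzero ideal of $\tilde B$. The local ring of $X$ at $a$ is $\mathcal O_a$, with maximal ideal $\mathfrak m_a$.

By a valuation we mean a Krull valuation that is trivial on $\mathsf K$. We write it multiplicatively and extend it to $\overline{\mathsf L}$ when needed. Put $\|Y\|=\max(1,|y_1|,\dots,|y_s|)$.

**Definition 4.1.** Let $R\in\mathsf L$ be nonzero, and let $H\ge0$ and $c\ge1$ be integers. We say that $R$ has **height at most $H$** if $|R|\le\|Y\|^H$ for every valuation of $\mathsf L$. A point $a\in X$ is **$(R,c)$-mild** if $\mathcal O_a$ is integrally closed and $R\notin\mathfrak m_a^c$.

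Height takes the place of degree for functions that are regular only on the normalization of $X$.

**Lemma 4.2.** *Let $R$ have height at most $H$, and let $u$ lie in the conductor. Then $R\in\tilde B$. There is a constant $H_0$ such that, for all $t\ge0$, the function $uR^t$ is the restriction of a polynomial of degree at most $H_0+tH$.*

*Proof.* Let $z$ be an indeterminate and put $B'=\mathsf K[z,zy_1,\dots,zy_s]\subseteq\mathsf L[z]$. A valuation of $\mathsf L(z)$ that is at most $1$ on $B'$ satisfies $|z|\,\|Y\|\le1$, and hence $|z^HR|\le1$. So $z^HR$ is integral over $B'$.

Take an equation of integral dependence, of degree $k$ say, and extract the coefficient of $z^{kH}$. This gives $R^k+b_1R^{k-1}+\dots+b_k=0$, where $b_i$ is the restriction of a polynomial of degree at most $iH$. Thus $R\in\tilde B$, and every $uR^t$ lies in $B$. Choose $H_0$ to cover $t<k$, and use $uR^t=-\sum_i b_i\,uR^{t-i}$ inductively. ∎

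The next lemma trades order of vanishing for degree. Its bound does not involve the degree of $X$.

**Lemma 4.3.** *Suppose $X$ is an irreducible component of the zero set of finitely many polynomials of degree at most $T$. Let $R\neq0$ have height at most $H$, and let $c\ge1$. Then there is $g\in\mathsf K[Y]$, not identically zero on $X$, with*
$$\deg g\le s\,(T+H/c),$$
*such that every point of $X\cap D(g)$ is $(R,c)$-mild.*

*Proof.* Let $q$ be a large power of $p$. In this proof only, $O(1)$ denotes any quantity bounded independently of $q$. Each $f\in\mathsf K[Y]$ can be written uniquely as
$$f=\sum_{\beta\in\{0,\dots,q-1\}^s}\pi_\beta(f)^q\,Y^\beta .$$
The maps $\pi_\beta$ are additive, $\pi_\beta(b^qf)=b\,\pi_\beta(f)$, and $\deg\pi_\beta(f)\le(\deg f)/q$.

For an ideal $\mathfrak b$, let $\mathfrak b^{[q]}$ be the ideal generated by the $q$-th powers of its elements. Then $f\in\mathfrak b^{[q]}$ if and only if every $\pi_\beta(f)$ lies in $\mathfrak b$. Let $\mathfrak p$ be the prime ideal of $X$. Applying this criterion to $b^qf$ shows that
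$$b\notin\mathfrak p,\quad bf\in\mathfrak p^{[q]}\quad\Longrightarrow\quad f\in\mathfrak p^{[q]}. \tag{4.1}$$
We also use the pigeonhole fact that, in any ring of characteristic $p$, an ideal $\mathfrak b$ with at most $s$ generators satisfies $\mathfrak b^{sq}\subseteq\mathfrak b^{[q]}$.

*Step 1: there is $G\notin\mathfrak p^{[q]}$ with $G\mathfrak p\subseteq\mathfrak p^{[q]}$ and $\deg G\le sqT+O(1)$.* The localization of $\mathsf K[Y]$ at $\mathfrak p$ is regular of dimension at most $s$. The pigeonhole fact and (4.1) therefore give $\mathfrak p^{sq}\subseteq\mathfrak p^{[q]}$.

Let $\mathfrak a\subseteq\mathfrak p$ be the ideal of the given polynomials. Among products of those polynomials, with repetitions and the empty product allowed, choose a longest one $G'$ outside $\mathfrak p^{[q]}$. Then $\deg G'\le sqT$ and $G'\mathfrak a\subseteq\mathfrak p^{[q]}$. Since $\mathfrak p$ is minimal over $\mathfrak a$, we have $b\,\mathfrak p^k\subseteq\mathfrak a$ for some $b\notin\mathfrak p$ and some $k$ independent of $q$. By (4.1), $G'\mathfrak p^k\subseteq\mathfrak p^{[q]}$.

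Fix generators of $\mathfrak p$. Multiply $G'$ by a longest product of them that keeps it outside $\mathfrak p^{[q]}$. This product has fewer than $k$ factors, and the result is the required $G$.

*Step 2: construction of $g$.* Fix $u\neq0$ in the conductor, and put $t=\lceil sq/c\rceil$ and $f=uR^t$. By Lemma 4.2, $f$ lies in the conductor and lifts to a polynomial $\hat f\notin\mathfrak p$ of degree at most $sqH/c+O(1)$. By (4.1), $G\hat f\notin\mathfrak p^{[q]}$, so $g=\pi_\beta(G\hat f)\notin\mathfrak p$ for some $\beta$. We have $\deg g\le s(T+H/c)+O(1)/q$. Degrees are integers, so the error term can be dropped when $q$ is large.

*Step 3: mildness.* Since $G\mathfrak p\subseteq\mathfrak p^{[q]}$, the map $v\mapsto\pi_\beta(Gv)$ induces an additive map $\varphi:B\to B$. It satisfies $\varphi(b^qv)=b\,\varphi(v)$ and $\varphi(f)=g|_X$.

Let $b=b_1/b_2\in\tilde B$ with $b_1,b_2\in B$. Then $b^qf\in B$, and
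$$b_2\,\varphi(b^qf)=\varphi(b_1^qf)=b_1\,\varphi(f).$$
Hence $b\,\varphi(f)\in B$. So $g|_X$ lies in the conductor, and $\mathcal O_a$ is integrally closed whenever $g(a)\ne0$.

Finally, suppose $R\in\mathfrak m_a^c$, and let $\mathfrak n\subset B$ be the maximal ideal of $a$. It has $s$ generators, so
$$f\in\mathfrak m_a^{ct}\cap B=\mathfrak n^{ct}\subseteq\mathfrak n^{sq}\subseteq\mathfrak n^{[q]}.$$
It follows that $\varphi(f)\in\mathfrak n$, that is, $g(a)=0$. ∎

We cannot simply apply the lemma again to the components of $X\cap V(g)$, since they need not be components of a zero set of low degree. The next proof avoids this by borrowing the polynomial $g$ from a larger variety when necessary.

**Theorem 4.4.** *Let $\tau$ be any function on $\mathsf K^s$. Suppose that for every irreducible closed set $X$ there are*

- *a polynomial $h$ of degree at most $E$, not identically zero on $X$, and*
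- *a nonzero rational function $R$ on $X$ of height at most $H$,*

*such that $\tau$ takes at most $\Lambda$ values on the $(R,c)$-mild points of $X\cap D(h)$. Then $\tau$ takes $O(T^s+\Lambda T^{s-1})$ values, where $T=1+E+H/c$.*

*Proof.* Define $T_0=0$ and $T_{i+1}=s(T_i+H/c)+E+1$, so that $1\le T_s=O(T)$. Suppose $X$ is a component of a zero set of polynomials of degree at most $T_i$. Multiplying the polynomial of Lemma 4.3 by $h$ gives a polynomial $g_X$ of degree at most $T_{i+1}$. It is not identically zero on $X$, and $\tau$ takes at most $\Lambda$ values on $X\cap D(g_X)$.

We claim that *every* irreducible closed set $W$ of positive dimension admits a polynomial $g$ of degree at most $T_s$ with these two properties.

Start with $\mathfrak a_0=0$. Suppose that $\mathfrak a_i$ is generated in degree at most $T_i$ and vanishes on $W$, and that each component $X$ of $V(\mathfrak a_i)$ containing $W$ has codimension at least $i$. If one of the corresponding $g_X$ is not identically zero on $W$, take $g=g_X$. This works because $W\cap D(g)\subseteq X\cap D(g)$.

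Otherwise adjoin all these $g_X$ to $\mathfrak a_i$ to obtain $\mathfrak a_{i+1}$, which still vanishes on $W$. A component of $V(\mathfrak a_{i+1})$ containing $W$ lies in one of the sets $X\cap V(g_X)$, so it has codimension at least $i+1$. Since $W$ has codimension less than $s$, the process stops at some $i\le s-1$. This proves the claim.

Now form a tree with root $\mathsf K^s$. The children of a node $W$ of positive dimension are the components of $W\cap V(g)$, with $g$ as in the claim. The nodes at depth $i$ have dimension $s-i$. By Bézout's inequality their degrees sum to at most $T_s^i$, so there are at most $T_s^i$ of them. Every point of $\mathsf K^s$ either is a node at depth $s$ or lies in $W\cap D(g)$ for a node $W$ of smaller depth. Hence $\tau$ takes at most $T_s^s+s\Lambda T_s^{s-1}$ values. ∎

To estimate $\Lambda$ we use standard bounds of Hardy–Ramanujan type.

**Lemma 4.5.** *Let $m>0$.*

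*(a) At most $\exp(\pi\sqrt m)$ integer sequences $(z_w)_{w\ge1}$ satisfy $\sum_w w|z_w|\le m$.*

*(b) There are $O(\exp(4m))$ multisets of nonempty partitions with $\sum_\alpha\sqrt{|\alpha|}\le m$.*

*Proof.* For $\theta>0$, the logarithm of the number in (a) is at most
$$m\theta+\sum_{w\ge1}\log\frac{1+\exp(-w\theta)}{1-\exp(-w\theta)}=m\theta+\sum_{k\text{ odd}}\frac{2}{k(\exp(k\theta)-1)}\le m\theta+\frac{\pi^2}{4\theta}.$$
Take $\theta=\pi/(2\sqrt m)$.

The number in (b) is at most $\exp(4m)\prod_\alpha\big(1-\exp(-4\sqrt{|\alpha|})\big)^{-1}$, the product being over all nonempty partitions. By (a), an integer $k$ has at most $\exp(\pi\sqrt k)$ partitions. Since $\pi<4$, the product converges. ∎

## 5 Reduction of regimes to types

Here the characteristic is arbitrary, except that for Jordan forms it is $0$ or greater than $n$. "Type" means Jordan type for Jordan forms and Smith type for the other three forms. We show that including the transformation matrices costs at most a factor $s+1$.

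We use the following result of Kaltofen, Krishnamoorthy and Saunders (1987), as stated in Corless et al. (2025, Fact 4.4).

**Fact 5.1.** *Let $\mathbf A$ be a matrix over $\mathsf L[x]$ with at most $n$ columns and degree at most $d$. Let $\mathbf V$ be unit lower triangular, with entries below the diagonal drawn uniformly and independently from a finite set $S\subseteq\mathsf L$. With probability at least $1-4n^3d/|S|$, the Hermite form of $\mathbf{AV}$ is a triangular Smith form.*

**Lemma 5.2.** *If exactly $m$ types occur on $\mathsf K^s$, then the least number of regimes in a comprehensive form is between $m$ and $(s+1)m$.*

*Proof.* The lower bound holds because the type is constant on a regime. For the upper bound, we use the Zariski topology defined by polynomials over $\mathsf F$.

Let $X$ be a closed set whose components have function fields $\mathsf L_1,\dots,\mathsf L_k$, and suppose the input has the same type over all these fields. We claim that there is a regime of that type on $X\cap D(\Delta)$, for some $\Delta\in\mathsf F[Y]$ that vanishes identically on no component.

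Over each $\mathsf L_j$, take the normal form and its transformation matrices. In the triangular Smith case, Fact 5.1 with a large set $S\subseteq\mathsf F$ provides one $\mathbf V$ that works for all $j$. In the Jordan case the irreducible factors of the characteristic polynomial are separable, and we let $f_\alpha$ be the product of those whose roots have partition $\alpha$. The block matrix of Definition 3.2 is then similar to $\mathbf M$ over $\overline{\mathsf L}_j$, and hence over $\mathsf L_j$.

The total ring of fractions of the reduced ring $\mathsf F[X]$ is $\prod_j\mathsf L_j$, so we obtain one set of data over this ring. Since the types agree, corresponding monic polynomials have equal degrees and combine into monic polynomials.

Choose a non-zero-divisor $\Delta$ such that $\mathsf F[X][1/\Delta]$ contains all the coefficients. Choose it so that this ring also contains the inverses of the determinants of the transformation matrices and, in the Jordan case, of the discriminant of $\prod f_\alpha$. The matrix identities, degree conditions and divisibilities by monic polynomials then survive evaluation at every point of $X\cap D(\Delta)$. Lift the coefficients to $\mathsf F[Y][1/\Delta]$, lifting $0$ to $0$ and $1$ to $1$. This proves the claim.

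In particular, on a dense open subset of an irreducible $X$, the type equals the type over the function field. By Noetherian induction, the locus of each type is constructible.

Let $C$ be a nonempty constructible set on which the type is constant. It contains a dense open subset of each component of its closure $X$, so the claim applies to $X$. One regime then covers $C$ except for $C\cap V(\Delta)$, which has smaller dimension. After at most $s+1$ such steps, $C$ is covered. ∎

## 6 Counting Smith and Jordan types

It suffices to bound the number of types in characteristic $p>0$, with constants independent of $p$. Indeed, types are determined by the degrees of gcds of minors and by the multiplicities of their roots. So for fixed $n,d,e,s,m$, the assertion that no input has more than $m$ types is a first-order sentence about an algebraically closed field. If it holds in all large characteristics, then it holds in characteristic zero by compactness.

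We therefore assume $p>0$ in the proofs of this section, and allow the input to have coefficients in $\mathsf K$.

### 6.1 Specializing invariant factors

Fix an irreducible $X$ with function field $\mathsf L$. Suppose $\mathbf A$ has rank $r\ge1$ over $\mathsf L[x]$, and let $G_k,t_w\in\mathsf L[x]$ be as in (3.1). Choose an $r\times r$ minor $P$ that is nonzero in $\mathsf L[x]$. Its leading coefficient there is the restriction of a polynomial $h$ of degree at most $ne$. Put $t_0=P/(hG_r)$, so that
$$t_0\prod_{w=1}^r t_w^{\,w}=P/h. \tag{6.1}$$

For $0\le w\le r$, the minors of order $r-w$, divided by $G_{r-w}$, have no common root. (The minor of order $0$ is $1$.) Since $\mathsf K$ is infinite, some $\mathsf K$-linear combination $Q_w$ of these quotients is coprime to $P$.

Given a valuation, the Gauss norm of a polynomial in $x$ is the largest value of its coefficients. It is multiplicative, is at least $1$ on monic polynomials, and is at most $\|Y\|^{ne}$ on minors of $\mathbf A$. Hence it is at most $\|Y\|^{ne}$ on each $Q_w$, and
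$$|Q_w(\xi)|\le\|Y\|^{ne}\max(1,|\xi|)^{nd}\qquad(\xi\in\overline{\mathsf L}). \tag{6.2}$$

For monic $t$, let $\operatorname{Res}(t,Q)=\prod Q(\xi)$, taken over the roots of $t$ with multiplicity. We write $G_k^a$ and $t_w^a$ for the polynomials attached by (3.1) to the specialized matrix $\mathbf A(a)$. They may differ from the specializations $G_k(a)$ and $t_w(a)$.

**Lemma 6.1.** *Let $a\in X\cap D(h)$, with $\mathcal O_a$ integrally closed.*

*(a) Every monic factor of $P$ in $\mathsf L[x]$, and every $Q_w$, lies in $\mathcal O_a[x]$. The matrix $\mathbf A(a)$ has rank $r$. For $0\le w\le r$, the quotient $\psi_w=G^a_{r-w}/G_{r-w}(a)$ is a polynomial dividing $Q_w(a)$.*

*(b) We have $\psi_0\mid t_0(a)$, and $t_w(a)\mid t_w^a\,\psi_w^2$ for $1\le w\le r$.*

*(c) If $t,Q\in\mathcal O_a[x]$ and $t$ is monic, then $\operatorname{Res}(t,Q)\in\mathfrak m_a^k$, where $k=\deg\gcd(t(a),Q(a))$.*

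*Proof.* (a) The polynomial $P/h$ is monic over the integrally closed ring $\mathcal O_a$, so its monic factors lie in $\mathcal O_a[x]$. These include every $G_k$. Division by a monic polynomial stays within $\mathcal O_a[x]$, so each minor of order $k$ is a multiple of $G_k$ in that ring. Thus $Q_w\in\mathcal O_a[x]$.

The rank of $\mathbf A(a)$ is $r$ because $P(a)\ne0$ and all larger minors vanish on $X$. Specializing the divisibilities just found gives $G_k(a)\mid G_k^a$. Also $G^a_{r-w}$ divides $G_{r-w}(a)Q_w(a)$, which is a combination of minors of $\mathbf A(a)$ of order $r-w$. Hence $\psi_w\mid Q_w(a)$.

(b) The first assertion follows from $G_r^a\mid P(a)$. With $\psi_{r+1}=1$, formula (3.1) gives $t_w^a\,\psi_w^2=t_w(a)\,\psi_{w-1}\psi_{w+1}$, which proves the second.

(c) The resultant is the determinant of multiplication by $Q$ on the free module $\mathcal O_a[x]/(t)$. Modulo $\mathfrak m_a$ this map has corank $k$. After a change of basis, $k$ columns of its matrix therefore have all their entries in $\mathfrak m_a$. ∎

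### 6.2 Smith and Frobenius forms

The key point is that the resultant attached to $t_w$ can be raised to the power $w$ at no extra cost, because $t_w^{\,w}$ already occurs in (6.1).

**Lemma 6.2.** *The function*
$$R=h^{nd}\operatorname{Res}(t_0,Q_0)\prod_{w=1}^r\operatorname{Res}(t_w,Q_w)^w$$
*is nonzero and has height at most $2\nu$. At every $(R,c)$-mild point $a\in X\cap D(h)$,*
$$\sum_{w=1}^r w\,\big|\deg t_w^a-\deg t_w\big|<4c. \tag{6.3}$$

*Proof.* By (6.1), $R/h^{nd}$ is a product of at most $nd$ nonzero factors $Q_w(\xi)$, one for each root $\xi$ of $P$ counted with multiplicity. The product of $\max(1,|\xi|)$ over these roots is the Gauss norm of $P/h$, which is at most $\|Y\|^{ne}/|h|$. So (6.2) gives
$$|R|\le|h|^{nd}\,\|Y\|^{ne\cdot nd}\,\big(\|Y\|^{ne}/|h|\big)^{nd}=\|Y\|^{2\nu}.$$

Now let $a$ be mild, and put $\gamma_w=\deg\gcd(t_w(a),\psi_w)$. By parts (a) and (c) of Lemma 6.1, $\operatorname{Res}(t_w,Q_w)\in\mathfrak m_a^{\gamma_w}$. Hence
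$$\gamma_0+\sum_{w\ge1}w\gamma_w<c .$$

Put $z_w=\deg t_w^a-\deg t_w$. By part (b), $t_w(a)$ divides $t_w^a\gcd(t_w(a),\psi_w)^2$, so $-z_w\le2\gamma_w$. Part (b) and (3.1) also give $\gamma_0=\deg\psi_0=\sum_w wz_w$. Therefore
$$\sum_w w|z_w|=\sum_w wz_w+2\sum_w w\max(0,-z_w)\le\gamma_0+4\sum_w w\gamma_w<4c.\qquad∎$$

**Theorem 6.3.** *Over any infinite field, $\mathbf A$ has $O((\nu/\log^2\nu)^s)$ Smith types. It has comprehensive Smith and triangular Smith forms with $O((\nu/\log^2\nu)^s)$ regimes. The same bound, with $\nu=n^2e$, holds for a comprehensive Frobenius form of $\mathbf M$.*

*Proof.* By Lemma 5.2 we need only count types. Put $c=\lceil(\log\nu)^2/(16\pi^2)\rceil$, so that $\exp(2\pi\sqrt c)=O(\sqrt\nu)$. Note that $\sqrt\nu=O(\nu/\log^2\nu)$.

Suppose first that $c>nd$. Every type satisfies $\sum_w w\deg t_w\le nd$. By Lemma 4.5(a), there are at most $(n+1)\exp(\pi\sqrt{nd})\le c\exp(\pi\sqrt c)=O(\sqrt\nu)$ types altogether.

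Now suppose that $c\le nd$. We apply Theorem 4.4 with $H=2\nu$ and $E=ne\le\nu/c$. If $\mathbf A$ vanishes on $X$, take $h=R=1$. Otherwise take $h$ and $R$ as above. At the mild points of $X\cap D(h)$ the rank is constant and (6.3) holds. By Lemma 4.5(a) we may take $\Lambda=\exp(2\pi\sqrt c)$. Both $\Lambda$ and $T=1+E+H/c$ are $O(\nu/\log^2\nu)$, and the bound follows. ∎

### 6.3 Jordan forms

Let $\mathbf A=x\mathbf I-\mathbf M$ and $p>n$. Then $r=n$, the minor $P$ is the characteristic polynomial, and $h=1$. Let $f_\alpha\in\mathsf L[x]$ be the monic polynomial whose roots, all simple, are the eigenvalues with partition $\alpha$. Put $f=\prod_\alpha f_\alpha$, with derivative $f'$ in $x$. We have
$$P=\prod_\alpha f_\alpha^{|\alpha|},\qquad t_w=\prod_\alpha f_\alpha^{\mu_w(\alpha)}\quad(w\ge1). \tag{6.4}$$
Define the *weight* of a multiset of partitions to be $\sum\sqrt{|\alpha|}$.

**Lemma 6.4.** *The function*
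$$R=\prod_\alpha\Big(\operatorname{Res}(f_\alpha,f')\prod_{w\text{ a corner of }\alpha}\operatorname{Res}(f_\alpha,Q_w)\Big)^{\lceil\sqrt{|\alpha|}\,\rceil}$$
*is nonzero and has height at most $10\nu$. At an $(R,c)$-mild point, the Jordan type is obtained from the type over $\mathsf L$ by deleting one multiset of partitions and inserting another, each of weight less than $2c$.*

*Proof.* The function $R$ is a product of nonzero factors $f'(\xi)$ and $Q_w(\xi)$, with $\xi$ an eigenvalue. The number of factors is at most
$$\sum_\alpha\deg f_\alpha\cdot2\sqrt{|\alpha|}\,\big(1+\sqrt{2|\alpha|}\big)\le5\sum_\alpha|\alpha|\deg f_\alpha=5n.$$
Every eigenvalue satisfies $|\xi|\le\|Y\|^e$. Now $f'(\xi)$ is a product of fewer than $n$ differences of eigenvalues, and $Q_w(\xi)$ satisfies (6.2). So each factor has value at most $\|Y\|^{2ne}$, which gives the height bound.

Let $a$ be mild. List the roots of each $f_\alpha(a)$ with multiplicity, and label them $\alpha$. The labels form the Jordan type over $\mathsf L$. Call a labelled root *disturbed* if it is a multiple root of $f(a)$, or if it is a simple root at which the partition of $\mathbf A(a)$ differs from its label.

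Suppose $\xi$ has multiplicity $k\ge2$ in $f(a)$ and multiplicity $k_\alpha$ in $f_\alpha(a)$. It contributes at least $\min(k_\alpha,k-1)\ge k_\alpha/2$ to $\deg\gcd(f_\alpha(a),f'(a))$.

Suppose instead that $\xi$ is a simple root of $f(a)$, with label $\alpha$ and actual partition $\beta\neq\alpha$. By (6.4), $|\beta|=|\alpha|$. Hence $\mu_w(\alpha)>\mu_w(\beta)$ for some $w$, and this $w$ is a corner of $\alpha$. These two numbers are the multiplicities of $\xi$ in $t_w(a)$ and in $t_w^a$. By Lemma 6.1(b), $\xi$ is a root of $\psi_w$, and so of $Q_w(a)$. It therefore contributes at least $1$ to $\deg\gcd(f_\alpha(a),Q_w(a))$.

By Lemma 6.1(c), $R\in\mathfrak m_a^j$ for some integer $j$ that is at least half the weight of the disturbed labels. That weight is thus less than $2c$.

The Jordan type at $a$ arises by deleting the disturbed labels and inserting the actual partition at each distinct disturbed root $\xi$. By (6.4), this partition has size $\sum_\alpha k_\alpha|\alpha|$. Since the square root is subadditive, the inserted weight is at most the deleted weight. ∎

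**Theorem 6.5.** *Let $\mathsf F$ be an infinite field of characteristic zero or greater than $n$, and let $\nu=n^2e$. Then $\mathbf M$ has $O((\nu/\log\nu)^s)$ Jordan types, and it has a comprehensive Jordan form with $O((\nu/\log\nu)^s)$ regimes.*

*Proof.* Put $c=\lceil(\log\nu)/32\rceil$. By Lemmas 6.4 and 4.5(b), Theorem 4.4 applies with $E=0$, $H=10\nu$ and $\Lambda=O(\exp(16c))=O(\sqrt\nu)$. Both $\Lambda$ and $T$ are $O(\nu/\log\nu)$. This bounds the number of types, and Lemma 5.2 bounds the number of regimes. ∎

## 7 Worst-case examples

In this section $\mathsf F$ is any infinite field. We construct matrices with many constant eigenvalues. The partition at each eigenvalue can be made to change at parameter values of our choice.

### 7.1 Prescribing the exceptional values

A single block of size $\ell$ can supply polynomials of degree nearly $\ell e$ to all the eigenvalues at once.

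**Lemma 7.1.** *Let $p_i,q_j\in\mathsf F[x]$ be finitely many nonconstant monic polynomials with nonzero constant terms. Let $\theta_i\in\mathsf F[y,x]$ satisfy $\deg_y\theta_i<\ell e$. There is a square matrix $\mathbf A$ over $\mathsf F[y,x]$, of degree at most $e$ in $y$, with the following properties.*

*(a) Its diagonal entries are the $p_i$, the $q_j$, and $\ell$ copies of $x^d$, and its determinant is their product. Each diagonal entry has larger degree in $x$ than the other entries of its row.*

*(b) For $a\ne0$, the partition of $\mathbf A(a)$ at $0$ is $(\ell d)$.*

*(c) For $\xi\ne0$, the partition of $\mathbf A(a)$ at $\xi$ is that of*
$$\begin{bmatrix}\operatorname{diag}(p_i)&\mathbf\Theta(a)\\ \mathbf 0&\operatorname{diag}(q_j)\end{bmatrix},\qquad \Theta_{ij}=\theta_i,$$
*where only the indices with $p_i(\xi)=0$ and $q_j(\xi)=0$ are kept.*

*Proof.* Write $\theta_i=\sum_{k=0}^{\ell-1}\theta_{ik}y^{ke}$ with $\deg_y\theta_{ik}<e$. Let $B_{ik}$ be the remainder of $\theta_{ik}x^{(k+1)d}$ modulo $p_i$. Let $\mathbf\Gamma$ be the $\ell\times\ell$ matrix with $x^d$ on the diagonal and $-y^e$ on the subdiagonal. Let $\mathbf E$ have ones in its first row and zeros elsewhere. Put
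$$\mathbf A=\begin{bmatrix}\operatorname{diag}(p_i)&-\mathbf B&\mathbf 0\\ \mathbf 0&\mathbf\Gamma&\mathbf E\\ \mathbf 0&\mathbf 0&\operatorname{diag}(q_j)\end{bmatrix}.$$
Property (a) is immediate.

The partition at $\xi$ can be computed over the localization of $\mathsf K[x]$ at $x-\xi$, where invertible blocks may be eliminated. At $\xi=0$, all the $p_i$ and $q_j$ are units, and eliminating them leaves $\mathbf\Gamma(a)$. For $a\neq0$ this has determinant $x^{\ell d}$ and corank one at $x=0$, which gives (b).

At $\xi\ne0$, the block $\mathbf\Gamma(a)$ is invertible. The first column of $\mathbf\Gamma^{-1}$ is $(y^{ke}x^{-(k+1)d})_{0\le k<\ell}$. Eliminating $\mathbf\Gamma$ produces the upper right block $\mathbf B\mathbf\Gamma^{-1}\mathbf E$, whose entries in row $i$ are congruent to $\theta_i$ modulo $p_i$. Column operations replace them by $\theta_i$. Eliminating those $p_i$ and $q_j$ that are units gives (c). ∎

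In both theorems below we assume $\log(de)\le n^{1/3}$. We may also assume that $n$ is large in terms of $s$, since otherwise $\nu$ is bounded. Put $\ell=\lfloor n/(2s)\rfloor\ge2$.

### 7.2 Many Smith types

**Theorem 7.2.** *If $\log(de)\le n^{1/3}$, there is an $n\times n$ matrix $\mathbf A=x^d\mathbf I+(\text{terms of lower degree in }x)$, of degree at most $e$ in $Y$, with $\Omega((\nu/\log^2\nu)^s)$ Smith types. For $d=1$ it has the form $x\mathbf I-\mathbf M$.*

*Proof.* Put $\lambda=\lceil\log_2\nu\rceil$ and $k=\lfloor n/(4s^2\lambda^2)\rfloor$. Since $\lambda=O(n^{1/3})$, we have $k\ge1$. Choose a set $S\subseteq\mathsf F\setminus\{0\}$ made up of $kd$ disjoint *batches* of $\ell e-1$ elements each. Then
$$|S|=\Omega(\nu/\log^2\nu)\qquad\text{and}\qquad|S|\le\nu\le2^\lambda.$$
For $1\le j\le s$, let $I_j=\{(j-1)\lambda+1,\dots,j\lambda\}$. Assign distinct subsets $I_j(a)\subseteq I_j$ to the elements $a\in S$.

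We build a matrix $\mathbf A_j$ in the parameter $y_j$ by Lemma 7.1. For each $w\in I_j$, choose $k$ monic polynomials of degree $d$ that split over $\mathsf F$. All roots chosen, over all $j$ and $w$, are to be distinct and nonzero. Match the $kd$ roots that belong to $w$ with the $kd$ batches.

Each polynomial that belongs to $w$ is used once as a $q$ and $w$ times as a $p$. For all but the first of these $p$'s, take $\theta=0$. For the first, choose $\theta$ by interpolation in $x$ so that, at each of its roots $\xi$,
$$\theta(y_j,\xi)=\prod_{\substack{a\text{ in the batch of }\xi\\ w\in I_j(a)}}(y_j-a).$$

The size of $\mathbf A_j$ is at most $k\lambda(s\lambda+1)+\ell\le n/s$. Let $\mathbf A$ be the direct sum of the $\mathbf A_j$, padded to size $n$ with diagonal entries $x^d$. By Lemma 7.1(a) it has the stated form.

Consider a point $(a_1,\dots,a_s)\in S^s$. The partition at $0$ does not depend on the point. At a root $\xi$ belonging to $w\in I_j$, the matrix of Lemma 7.1(c) is $q\,\mathbf I_{w+1}$ with one further entry $\theta(a_j,x)$ in position $(1,w+1)$. Here $q$ has a simple zero at $\xi$. There are two cases.

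- If $\theta(a_j,\xi)\neq0$, the partition is $(2,1^{w-1})$, with two columns, of heights $w$ and $1$.
- If $\theta(a_j,\xi)=0$, the partition is $(1^{w+1})$, with one column, of height $w+1$.

The second case occurs at exactly one root belonging to $w$ if $w\in I_j(a_j)$, and at none otherwise. Writing $\boldsymbol\epsilon_w$ for the unit vectors, the vector $(\deg t_w)_w$ at the point is therefore a constant vector plus
$$\sum_{j=1}^s\ \sum_{w\in I_j(a_j)}(\boldsymbol\epsilon_{w+1}-\boldsymbol\epsilon_w-\boldsymbol\epsilon_1).$$
The vectors $\boldsymbol\epsilon_{w+1}-\boldsymbol\epsilon_w-\boldsymbol\epsilon_1$ are linearly independent, since their last nonzero entries are in different positions. So the type determines each $I_j(a_j)$, and hence the point. Thus $|S|^s$ types occur. ∎

### 7.3 Many Jordan types

A Jordan type records which partition has changed, so each eigenvalue can carry an identifying tag. The following block gives one eigenvalue $\lambda$ separate ways to change.

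**Lemma 7.3.** *Let $z=x-\xi$ and $\sigma_1,\dots,\sigma_\lambda\in\mathsf K$. The partition at $\xi$ of*
$$\mathbf C=\begin{bmatrix}z^2&&&&\sigma_1z\\&z^4&&&\sigma_2z^2\\&&\ddots&&\vdots\\&&&z^{2\lambda}&\sigma_\lambda z^\lambda\\&&&&z^{\lambda+1}\end{bmatrix}$$
*has all parts at most $2\lambda+1$. It equals $(2\lambda+1,2\lambda-1,\dots,3,1)$ if and only if all the $\sigma_i$ are nonzero.*

*Proof.* The first assertion holds because $z^{2\lambda+1}\mathbf C^{-1}$ is a polynomial matrix.

Put $\sigma_{\lambda+1}=1$, and write $\Sigma J$ for the sum of a set $J$ of integers. A nonzero $k\times k$ minor that omits the last column has order at least $k(k+1)$ in $z$. A nonzero minor that uses the last column equals
$$\pm\sigma_i\,z^{\Sigma J+\Sigma(J\cup\{i\})},\qquad J\subseteq\{1,\dots,\lambda\},\quad|J|=k-1,\quad i\notin J.$$
The exponent is at least $k^2$, with equality only for $J=\{1,\dots,k-1\}$ and $i=k$. So $G_k$ has order exactly $k^2$ if and only if $\sigma_k\neq0$. The stated partition occurs precisely when this holds for all $k\le\lambda+1$. ∎

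**Theorem 7.4.** *If $\log e\le n^{1/3}$ and $\nu=n^2e$, there is a matrix $\mathbf M\in\mathsf F[Y]^{n\times n}$ of degree at most $e$ with $\Omega((\nu/\log\nu)^s)$ Jordan types.*

*Proof.* Put
$$\lambda=\lceil\log_2n\rceil,\qquad k=\Big\lceil\frac{2\log\nu}{\log n}\Big\rceil,\qquad b=\Big\lfloor\frac{n}{16s\lambda^2k}\Big\rfloor .$$
Since $k=O(n^{1/3})$, we have $b\ge\sqrt n$ for large $n$. Hence $b^k\ge\nu\ge b\lambda(\ell e-1)$.

We can therefore choose a set $S$ of words in $(\mathbb Z/b)^k$ that is the union of $\lambda(\ell e-1)$ cosets of the subgroup of constant words. Each letter then occurs in each position in exactly $\lambda(\ell e-1)$ words of $S$. Since $\lambda k=O(\log\nu)$,
$$|S|=b\lambda(\ell e-1)=\Omega(\nu/\log\nu).$$
Identify the words of $S$ with distinct nonzero elements of $\mathsf F$.

For each triple (parameter $y_j$, position, letter), choose a different nonzero element $\xi\in\mathsf F$. There are $skb\le2^\lambda$ triples, so we can give these elements distinct *tags*, which are subsets of $\{2\lambda+2,\dots,3\lambda+1\}$. For each $\xi$, split the words having its letter in its position into $\lambda$ batches of size $\ell e-1$. Let $\sigma_{\xi,i}(y_j)$ be the product of $y_j-a$ over the $i$-th batch.

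Build $\mathbf A_j$ by Lemma 7.1 with $d=1$. Each $\xi$ belonging to $y_j$ contributes the following polynomials, where $z=x-\xi$:

- $p=z^{2i}$ with $\theta=\sigma_{\xi,i}(y_j)z^i$, for $1\le i\le\lambda$;
- $p=z^m$ with $\theta=0$, for each $m$ in the tag of $\xi$;
- $q=z^{\lambda+1}$.

Their degrees sum to at most $4\lambda^2+3\lambda+1\le8\lambda^2$, so $\deg\det\mathbf A_j\le8\lambda^2kb+\ell\le n/s$. Let $\mathbf A$ be the direct sum of the $\mathbf A_j$, padded with diagonal entries $x$ until its determinant has degree $n$.

At a point $a=(a_1,\dots,a_s)\in S^s$, consider the multiset of partitions of $\mathbf A(a)$. Remove the partition at $0$, which does not depend on $a$. By Lemmas 7.1(c) and 7.3, the parts exceeding $2\lambda+1$ in each remaining partition form a tag, and so identify its $\xi$. The other parts differ from $(2\lambda+1,\dots,3,1)$ exactly when the word $a_j$ has the letter of $\xi$ in the position of $\xi$. Thus the multiset determines $a$.

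It remains to pass from $\mathbf A$ to a matrix $\mathbf M$. In the cokernel of $\mathbf A(a)$, consider the $n$ elements $x^m\boldsymbol\epsilon_i$ with $0\le m<\deg A_{ii}$. By Lemma 7.1(a), column $i$ of $\mathbf A(a)$ expresses $x^{\deg A_{ii}}\boldsymbol\epsilon_i$ as a linear combination of these elements. So they span the cokernel. They form a basis because its dimension is $\deg\det\mathbf A=n$.

In this basis, multiplication by $x$ has matrix $\mathbf M(a)$, where each entry of $\mathbf M$ is $0$, $1$, or the negative of an $x$-coefficient of an entry of $\mathbf A$. Thus $\mathbf M$ has degree at most $e$. The cokernels of $x\mathbf I-\mathbf M(a)$ and $\mathbf A(a)$ are isomorphic $\mathsf K[x]$-modules, so their partitions agree. Hence $\mathbf M$ has at least $|S|^s$ Jordan types. ∎

Lemma 5.2 and Theorems 6.3, 6.5, 7.2 and 7.4 now give the result announced in the introduction.

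**Corollary 7.5.** *Fix $s\ge1$, let $\mathsf F$ be infinite, and suppose $\log(de)\le n^{1/3}$. In the sense of Definition 3.2, the worst-case least number of regimes is*

1. *$\Theta\big((n^2de/\log^2(nde))^s\big)$ for comprehensive Smith and triangular Smith forms;*
2. *$\Theta\big((n^2e/\log^2(ne))^s\big)$ for comprehensive Frobenius forms;*
3. *$\Theta\big((n^2e/\log(ne))^s\big)$ for comprehensive Jordan forms, if the characteristic is zero or greater than $n$.*

For example, a pencil $\mathbf M_0+y\mathbf M_1$ of complex $n\times n$ matrices can pass through $\Theta(n^2/\log^2n)$ Frobenius shapes and through $\Theta(n^2/\log n)$ Jordan shapes, and no more.

## 8 Conclusions

For any fixed number of parameters, and under the hypotheses of Corollary 7.5, we have found the order of growth of the number of regimes in comprehensive Smith, Frobenius and Jordan forms. In particular, the triangular Smith bounds of Corless et al. (2025) for $s=1,2$ are optimal apart from logarithmic factors. Similarity transforms can be included at the cost of a factor of at most $s+1$ over the number of types.

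Their reduction turns each triangular Smith regime into $O(n^{1.5}d^{0.5})$ regimes for a linear system. With Theorem 6.3, it therefore yields polynomially many regimes for any fixed number of parameters. Our lower bounds apply to normal forms only, since a linear system can be solved without finding a Smith form.

We have not bounded the degrees of the formulas produced by Lemma 5.2 or the cost of computing them. We also leave open the Jordan count in positive characteristic at most $n$, the exact orders when $\log(de)>n^{1/3}$, and the true dependence of the constants on $s$.
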